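# The Maximum Principle Trains Deep Discrete-Weight Networks with a Constant Number of Weights per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of fully connected binary and ternary networks as a discrete-time optimal control problem. For a suitable loss and regularizer, a penalized maximum principle is shown to be necessary for optimality and, below the initial value of the objective, sufficient for zero training error. It follows that a method of successive approximations (MSA), started from uniformly random weights, fits every labelling of $S$ random inputs with only $P=O(S)$ weights, in $O(P)$ iterations. The result holds at any fixed depth, for comparable widths, smooth activations and a broad class of input distributions. The trained network has bounded Lipschitz constant and margin of order $\sqrt{P/S}$. Its size and its margin are both optimal up to constant factors.

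## 1. Introduction

When the weights of a network are restricted to $\mathcal A=\{-1,+1\}$ or $\mathcal A=\{-1,0,+1\}$, training becomes a combinatorial problem
$$\min_{\boldsymbol\theta\in\mathcal A^P}J(\boldsymbol\theta).$$
Li and Hao (2018) approached it through optimal control. From Pontryagin's maximum principle (PMP) they derived an MSA that changes the discrete weights directly, and they observed that it drives the training error down quickly. They left two questions open. Does a maximum principle apply to discrete weights, for which the usual convexity hypothesis fails? And does the method converge?

Behind both lies a quantitative question. Discrete weights are meant to save memory, so a guarantee that needs a much larger network is of little use. A network with $P$ binary weights can store at most about $P$ arbitrary labels. Can an efficient training method store a constant fraction of this number? For a single neuron the answer is yes (Kim and Roche, 1998). For fully connected multilayer networks we know of no such result. Even with real weights, the closest guarantee for gradient descent on deep networks loses a factor $\log^8S$ (Bombari et al., 2022).

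We give a positive answer. For networks of fixed depth whose widths and input dimension are of order $n$, a version of the MSA fits any labelling of $\alpha n^2$ random inputs, where $\alpha>0$ is a constant. The main step is a statement about the landscape. Throughout a spectral ball of constant radius around the normalized initial weights, there is always a single weight whose change increases the penalized Hamiltonian by a definite amount.

Sec. 2 sets up the control problem and states the maximum principle. Sec. 3 describes the algorithm and the main estimate, Theorem 2. Sec. 4 deduces the convergence result, Theorem 3, and shows that it is optimal. Earlier work and limitations are discussed in Sec. 5 and 6. Appendices A–C prove the main estimate.

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random vector, $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$. Bold symbols collect a variable over all layers.

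## 2. The Optimal Control Problem

Fix a depth $T\ge2$, a number $\Lambda\ge1$ and an activation $\sigma$. The widths satisfy $n\le d_t\le\Lambda n$ for $0\le t<T$, and $d_T=1$. Layer $t$ has the control $\theta_t\in\Theta_t=\mathcal A^{d_{t+1}\times d_t}$. The number of weights $P=\sum_td_td_{t+1}$ therefore lies between $n^2$ and $T\Lambda^2n^2$. The states evolve by
$$x_{s,t+1}=f_t(x_{s,t},\theta_t),\qquad f_t(x,\theta)=\begin{cases}\sigma(\theta x/\sqrt{d_t}),&t\le T-2,\\ \theta x/\sqrt{d_t},&t=T-1,\end{cases}$$
for $s=1,\dots,S$. We denote the input-output map by $F_{\boldsymbol\theta}$ and the index of the last hidden layer by $\ell=T-2$.

The classifier is $\operatorname{sign}(F_{\boldsymbol\theta}+b)$, with a single scalar bias $b$. Its *margin* on labels $y_s\in\{-1,+1\}$ is $\min_sy_s(x_{s,T}+b)$. The labels are arbitrary and may depend on the inputs and on the initial weights. We assume that both labels occur, since otherwise the bias alone fits them.

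Our assumptions are the following.

* **(A1)** $\sigma\in C^3(\mathbb R)$ has bounded first three derivatives and is not affine on any interval.
* **(A2)** The inputs $x_{s,0}$ are independent copies of $x=\chi(\xi)$, where $\xi$ is a standard Gaussian vector of any dimension and $\chi$ is $\Lambda$-Lipschitz. Moreover $\mathbb E\|x\|^2\le\Lambda d_0$ and $\operatorname{Var}x\ge d_0/\Lambda$.
* **(A3)** The initial weights $\boldsymbol\theta^0$ are uniform on $\mathcal A^P$ and independent of the inputs.

Assumption (A1) covers tanh, the sigmoid, softplus and GELU. Assumption (A2) covers standard Gaussian inputs, uniform inputs in a solid cube, and outputs of Lipschitz generative models with the stated scaling. The coordinates need not be independent or centred.

### 2.1 The Loss and the Regularizer

Both are built from one smoothed maximum. For a symmetric $N\times N$ matrix $D$, let
$$\Psi(D)=\min_{u>\lambda_{\max}(D)}\Big\{u+\frac1{3N}\operatorname{tr}(uI-D)^{-3}\Big\}.$$
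Taking $u=\lambda_{\max}(D)+1$ for the upper bound gives
$$\lambda_{\max}(D)\le\Psi(D)\le\lambda_{\max}(D)+\tfrac43.\tag{1}$$
If $\operatorname{tr}D=0$, Jensen's inequality gives $\Psi(D)\ge\Psi(0)=\frac43$.

Let $\delta,\gamma>0$ be small constants, and let $\bar F$ be the average of the initial outputs $F_{\boldsymbol\theta^0}(x_{s,0})$. Define the target margins
$$\kappa=\gamma n/\sqrt S,\qquad\kappa_s=\kappa+|F_{\boldsymbol\theta^0}(x_{s,0})-\bar F|.$$
Write $\operatorname{dil}(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, a traceless matrix with largest eigenvalue $\|M\|_2$. The objective is $J(\boldsymbol\theta)=\Phi+\sum_tL_t(\theta_t)$, where
$$\Phi=\min_{b\in\mathbb R}\Psi\Big(\operatorname{diag}\Big(-\frac{y_s(x_{s,T}+b)}{\kappa_s}\Big)_{s\le S}\Big),\qquad L_t(\theta)=\Psi\Big(\frac{\operatorname{dil}(\theta-\theta_t^0)}{\delta\sqrt{d_t}}\Big)-\frac43\ \ge0.$$
Thus $\Phi$ measures the worst relative margin, and $L_t$ the spectral distance from the initial weights.

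Choosing $b=-\bar F$ shows that $J(\boldsymbol\theta^0)\le\frac73$. Define
$$\mathcal B=\big\{\boldsymbol\theta:\ \|\theta_t-\theta^0_t\|_2\le5\delta\sqrt{d_t}\ \text{ for all }t\big\}.$$
From (1) we obtain two implications:
$$\Phi\le-1\ \Longrightarrow\ \text{the margin is at least }\kappa,\tag{2}$$
$$\Phi>-1\ \text{ and }\ J(\boldsymbol\theta)\le J(\boldsymbol\theta^0)\ \Longrightarrow\ \boldsymbol\theta\in\mathcal B.\tag{3}$$
For (3), note that each $L_t$ is then at most $\frac{10}3$.

### 2.2 A Maximum Principle for Discrete Weights

Because both labels occur, the minimization over $(u,b)$ that defines $\Phi$ is coercive and strictly convex. At its minimizer, put
$$A_s=\Big(u+\frac{y_s(x_{s,T}+b)}{\kappa_s}\Big)^{-1}>0,\qquad p_{s,T}=-\frac{\partial\Phi}{\partial x_{s,T}}=\frac{A_s^4y_s}{S\kappa_s}.$$
Stationarity in $u$ and $b$ gives
$$\frac1S\sum_sA_s^4=1,\qquad\sum_sp_{s,T}=0.\tag{4}$$
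The Hamiltonian and the co-state equation are the usual ones:
$$H_t(x,p,\theta)=p\cdot f_t(x,\theta)-\tfrac1SL_t(\theta),\qquad p_{s,t}=\nabla_xH_t(x_{s,t},p_{s,t+1},\theta_t).$$

For $\phi\in\Theta_t$, let $E_{s,t}(\phi)=p_{s,t+1}\cdot\big(f_t(x_{s,t},\phi)-f_t(x_{s,t},\theta_t)\big)$. Let $\omega(r)=8r^2$ for $|r|\le\frac12$, and $\omega(r)=\infty$ otherwise. The *gain* of $\phi$ is the increase in the Hamiltonian less a penalty:
$$G_t(\phi)=\sum_s\big[H_t(x_{s,t},p_{s,t+1},\phi)-H_t(x_{s,t},p_{s,t+1},\theta_t)\big]-\sum_s\frac{A_s^3}S\,\omega\Big(\frac{S\,E_{s,t}(\phi)}{A_s^3}\Big).$$
No derivative with respect to the weights appears, and $G_t(\theta_t)=0$. We call $\phi$ a *needle* if it differs from $\theta_t$ in at most one entry.

**Lemma 1.** *Replacing $\theta_\ell$ by any $\phi\in\Theta_\ell$ lowers $J$ by at least $G_\ell(\phi)$.*

*Proof.* Suppose the output $x_{s,T}$ changes by $\Delta_s$. The last layer is linear, so $E_{s,\ell}(\phi)=p_{s,T}\Delta_s$. Put $r_s=A_sy_s\Delta_s/\kappa_s=SE_{s,\ell}(\phi)/A_s^3$. We may assume that all $|r_s|\le\frac12$, and on this range $(1+r)^{-3}\le1-3r+24r^2$. Keeping the old $(u,b)$, the change in $\Phi$ is at most
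$$\sum_s\frac{A_s^3}{3S}\big[(1+r_s)^{-3}-1\big]\le-\sum_sE_{s,\ell}(\phi)+\sum_s\frac{A_s^3}S\omega(r_s).$$
Adding $L_\ell(\phi)-L_\ell(\theta_\ell)$ to the right side gives $-G_\ell(\phi)$. ∎

**Setting of the theorems.** *Assume (A1)–(A3). There are positive constants $\delta,\gamma,\alpha,c,C,n_0$, depending only on $T,\Lambda,\sigma$, with the following property. If*
$$n\ge n_0\qquad\text{and}\qquad n\le S\le\alpha n^2,$$
*then there is an event $\mathcal E$, determined by the inputs and $\boldsymbol\theta^0$ and of probability at least $1-e^{-cn}$, on which Theorems 1–3 hold for all labellings simultaneously.*

**Theorem 1 (PMP for discrete weights).**

1. *(Necessity.) If $\boldsymbol\theta$ minimizes $J$, then $\theta_\ell$ maximizes $G_\ell$ over $\Theta_\ell$. If no change of a single weight lowers $J$, then $\theta_\ell$ maximizes $G_\ell$ over all needles.*
2. *(Sufficiency.) On $\mathcal E$, if $J(\boldsymbol\theta)\le J(\boldsymbol\theta^0)$ and $\theta_\ell$ maximizes $G_\ell$ over all needles, then the network classifies every sample correctly, with margin at least $\kappa$.*

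*Proof.* Part 1 follows from Lemma 1. In part 2, if $\Phi>-1$ then $\boldsymbol\theta\in\mathcal B$ by (3), and Theorem 2 below supplies a needle with positive gain. Hence $\Phi\le-1$, and (2) applies. ∎

The substance is in the second part. In particular, every local minimum of $J$ below the initial level has zero training error.

### 2.3 What Replaces Convexity

The classical discrete-time PMP needs convex sets of one-step reachable states (Halkin, 1966). In continuous time, rapid switching between controls provides this convexity (Warga, 1962). Here the width provides it.

Given a matrix $U$ with entries in $[-1,1]$, attach the coefficient $(1+eU_{ij})/2$ to the needle that sets entry $(i,j)$ to $e\in\{-1,+1\}$. With these coefficients, the displacements of the needles sum to $U-\theta_\ell$. So $U$ acts as a relaxed control. If the corresponding sum of gains is positive, then some admissible needle has positive gain. Relaxed controls appear only in the proof.

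## 3. The Method of Successive Approximations

The rule of Li and Hao changes the weights whose Hamiltonian increase exceeds a threshold, which is a hyperparameter. We rank the weights by their gains and choose the cutoff by a search.

> **Algorithm 1: Discrete MSA with threshold search**
>
> Start from $\boldsymbol\theta^0$. For $k=0,1,2,\dots$:
> 1. Compute the states and $(u,b)$. If $\Phi\le-1$, return $(\boldsymbol\theta^k,b)$.
> 2. Compute the co-states.
> 3. For every layer $t$ and entry $(i,j)$, find the needle at that entry with the largest gain $G_t$.
> 4. For every $t$ and $r=1,\dots,n$, form a candidate by applying together the $r$ of these needles in layer $t$ that have the largest gains.
> 5. Let $\boldsymbol\theta^{k+1}$ be the candidate with the smallest $J$.

Ties are broken arbitrarily. All layers may be updated, and no real-valued copy of the weights is kept. An iteration uses polynomially many arithmetic operations, evaluations of $\sigma$ and $\sigma'$, eigenvalue computations, and convex minimizations in one or two variables.

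### 3.1 A Gain Estimate for the MSA

Lemma 1 shows that a positive gain lowers the objective. Convergence requires more: a positive gain must always be available.

**Theorem 2 (Gain estimate).** *On $\mathcal E$, for every labelling and every $\boldsymbol\theta\in\mathcal B$, there is a needle $\phi$ in layer $\ell$ with*
$$G_\ell(\phi)\ge1/P.$$

*Proof.* See Appendices A–C. ∎

The co-state depends on the labels and on the whole history of the algorithm. It may be spread over all samples or concentrated on a few. We therefore treat all vectors $q\in\mathbb R^S$ at once, and measure them in the norm
$$\|q\|_\star=\max\big\{q\cdot w:\ \|w\|_\infty\le\sqrt n,\ \|w\|\le n\big\}.\tag{5}$$

For $q=(p_{s,T})_s$, the sum of gains under a relaxed control $U$ has three parts. A suitable $U$ makes the data term at least $c\|q\|_\star$. The penalty is at most $C\|q\|_\star/\kappa$, because of the exponent chosen in $\Psi$. The regularizer costs only a constant, provided $\|U\|_2=O(\sqrt n)$. The main work is to find a $U$ with both bounded entries and small spectral norm, uniformly in $q$ and $\boldsymbol\theta$, without losing a logarithm.

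## 4. Discrete-Weight Networks of Optimal Size

### 4.1 Convergence

**Theorem 3 (Convergence at linear capacity).** *On $\mathcal E$, for every labelling, Algorithm 1 stops after at most $4P$ iterations. It returns a network with weights in $\mathcal A$ such that*
$$\min_{s\le S}\,y_s\big(F_{\boldsymbol\theta}(x_{s,0})+b\big)\ge c\sqrt{P/S},\qquad\operatorname{Lip}(F_{\boldsymbol\theta})\le C.$$

*Proof.* Suppose that $J(\boldsymbol\theta^k)\le J(\boldsymbol\theta^0)$ and that the algorithm does not stop at step $k$. Then $\boldsymbol\theta^k\in\mathcal B$ by (3). By Theorem 2 and Lemma 1, the candidate with $t=\ell$ and $r=1$ lowers $J$ by at least $1/P$. The chosen candidate does at least as well.

By induction, every iterate at which the algorithm does not stop satisfies
$$-1<J(\boldsymbol\theta^k)\le\tfrac73-k/P.$$
This bounds the number of iterations. By (2), the final margin is at least $\kappa\ge c\sqrt{P/S}$.

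The final network differs from a point of $\mathcal B$ in at most $n$ entries. By Lemma A.2, its weight matrices therefore have spectral norm at most $C\sqrt n+2\sqrt n$. This gives the Lipschitz bound. ∎

Taking $S=\lfloor\alpha n^2\rfloor$ gives a constant number of weights per sample. The same proof applies to greedy local search, which makes the best single-weight change at each step. The bias hides no extra memory: we have $|b|\le\max_s|x_{s,T}|\le C\sqrt n$ and $\kappa\ge1$, so $b$ can be rounded to an integer with $O(\log n)$ bits.

### 4.2 Optimality

Neither the size nor the margin in Theorem 3 can be improved by more than a constant factor. Part 2 below is the argument of Bubeck and Sellke (2021), specialized to a finite alphabet.

**Proposition 1.**

1. *For any inputs, the classifiers $\operatorname{sign}(F_{\boldsymbol\theta}+b)$ realize at most $|\mathcal A|^P(S+1)$ labellings. Fitting all labellings thus requires $P\log_2|\mathcal A|\ge S-\log_2(S+1)$.*
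2. *Under (A2), the following holds with probability at least $1-e^{-P}$. For all $\boldsymbol\theta$, $b$ and all labellings with at least $S/4$ samples in each class, the margin is at most $2\Lambda\operatorname{Lip}(F_{\boldsymbol\theta})\big(1+3\sqrt{P/S}\big)$.*

*Proof.* For fixed $\boldsymbol\theta$, varying $b$ gives at most $S+1$ labellings. This proves part 1.

By Gaussian concentration (Appendix A) and a union bound over at most $3^P$ networks, with the stated probability every $\boldsymbol\theta$ satisfies
$$\big\|\big(F_{\boldsymbol\theta}(x_{s,0})-\mathbb EF_{\boldsymbol\theta}\big)_s\big\|\le\Lambda\operatorname{Lip}(F_{\boldsymbol\theta})\big(\sqrt S+3\sqrt P\big).$$
If the margin is $\mu>0$, then all outputs in one of the two classes are at distance at least $\mu$ from $\mathbb EF_{\boldsymbol\theta}$. The left side is then at least $\mu\sqrt S/2$. ∎

## 5. Discussion and Related Work

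We first make the scope of the results precise. Algorithm 1 is a variant of the binary and ternary MSA of Li and Hao (2018). It uses a particular loss and regularizer, exact needle gains, full batches and a threshold search. We do not prove that their algorithm converges with their heuristic thresholds. All layers may move, but the progress we guarantee comes from the last hidden layer. The constants depend on the depth and have not been optimized. The results concern training, and say nothing about test error.

The MSA goes back to Krylov and Chernousko (1962) and was brought to deep learning by Q. Li et al. (2018). Lemma 1 is in the spirit of the error estimate of Li and Hao, which also bounds the change in $J$ by a Hamiltonian increment and a quadratic penalty. Such an estimate yields necessary conditions, but it does not exclude bad fixed points. Theorem 2 does. A closely related flipping rule was proposed by Helwegen et al. (2019).

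Most theory for quantized training concerns methods with latent real weights, such as BinaryConnect (Courbariaux et al., 2015). H. Li et al. (2017) treat convex losses. Jeong et al. (2025) study the recovery of planted binary weights in a two-layer model. Daliri et al. (2024) give a kernel analysis of two-layer networks, with a width requirement that grows like $S^{12}$. By a different route, Bartan and Pilanci (2021) train two-layer quantized networks with polynomial activations through semidefinite programming.

Efficient algorithms at linear capacity are known for the binary perceptron (Kim and Roche, 1998; Abbe et al., 2022; S. Li et al., 2024; Huang et al., 2026). That theory is much sharper in its constants. It concerns one neuron and $O(n)$ samples in dimension $n$. With order $n^2$ samples, almost no labelling is linearly separable, and the nonlinearity has to be used.

With real weights, networks with $O(S)$ parameters can be constructed explicitly (Baum, 1988). Guarantees based on the neural tangent kernel reach this size up to logarithmic factors, for two layers (Montanari and Zhong, 2022) and for deep networks (Bombari et al., 2022). The latter paper has the setting closest to ours. It fits real labels and allows more general widths. It requires $S\log^8S=o(d_{T-2}d_{T-1})$, and it scales up the output layer so that the weights need to move very little. That device is unavailable to us. Changing at most $k$ discrete weights produces at most $(2eP/k)^k(S+1)$ labellings, so for $S$ proportional to $P$ most labellings force a constant fraction of the weights to change.

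Several ingredients of the proof are borrowed:

* The function $\Psi$ is a barrier of the type introduced by Batson et al. (2012) and interpreted as a regularized maximum by Allen-Zhu et al. (2015). Finding one good move by averaging over all moves also follows Batson et al.
* Bansal et al. (2022) and Pesenti and Vladu (2023) use such barriers to remove logarithms in discrepancy problems, along a walk through fractional points.
* Spectral neighbourhoods of the initialization appear in Allen-Zhu et al. (2019). Centring both factors of the last hidden layer's Jacobian is taken from Bombari et al. (2022).
* Norms like (5), and the separate treatment of sparse and spread vectors, are standard for random matrices and polytopes (Litvak et al., 2005).

## 6. Conclusion and Outlook

A penalized maximum principle certifies zero training error for deep binary and ternary networks. The associated MSA reaches zero error in $O(P)$ iterations, at a size and margin that are optimal up to constants.

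Three questions remain. The first is to treat ReLU and sign activations, for which our second-order estimates fail. The second is to allow very unequal widths, and to obtain a capacity per weight that does not deteriorate with depth. The third is whether the spectral regularizer is needed, or whether the unregularized dynamics stay in $\mathcal B$ by themselves.

# Appendix

## A. Preliminaries and the Initialization

In the appendices, $c$ and $C$ denote positive constants that depend only on $T,\Lambda,\sigma$ and may vary between occurrences. They never depend on $\delta,\gamma,\alpha$, which we fix in this order in $(0,\frac15]$. We take $n$ large in terms of all these constants. "With high probability" means with probability at least $1-e^{-c'n}$, where $c'>0$ may also depend on $\delta,\gamma,\alpha$. We abbreviate $x_s=x_{s,0}=\chi(\xi_s)$.

We use Hoeffding's inequality and two other standard tools (Boucheron et al., 2013; Vershynin, 2018).

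* **Gaussian concentration.** If $\varphi$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(\varphi-\mathbb E\varphi>r)\le e^{-r^2/2K^2}$ and $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2\le K^2$.
* **Nets.** The unit ball of a $k$-dimensional normed space has a $\frac12$-net of at most $5^k$ points. The supremum of a seminorm on the ball is at most twice its maximum on the net. Likewise, there is a set of at most $9^{m+d}$ pairs of unit vectors $(\mathsf u,\mathsf v)$ such that $\|M\|_2\le2\max\mathsf u^\top M\mathsf v$ for all $M\in\mathbb R^{m\times d}$.

We may assume that $\|x\|\le C\sqrt n$ always. Indeed, compose $\chi$ with the projection onto the ball of radius $\sqrt{\Lambda d_0}+\sqrt n$. The composition is still $\Lambda$-Lipschitz, and with high probability no sample is altered. The mean squared displacement is at most $\operatorname{Var}\|x\|\le\Lambda^2$, so $\operatorname{Var}x\ge cn$ still holds. All inputs below lie in this ball.

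**Lemma A.1.** *Let $Z$ be a real $K$-Lipschitz function of a standard Gaussian vector, with $\mathbb EZ^2\le K$ and $\operatorname{Var}Z\ge1/K$. Then $\operatorname{Var}\sigma(Z)$ and $\operatorname{Var}\sigma'(Z)$ are bounded below by a positive constant that depends only on $K$ and $\sigma$.*

*Proof.* Let $\varphi$ be $\sigma$ or $\sigma'$. By (A1), it is Lipschitz and is not constant on any interval. Suppose that $\operatorname{Var}\varphi(Z_k)\to0$ along a sequence satisfying the hypotheses. The fourth moments of $Z_k$ are bounded. Hence a subsequence converges in law to some $Z_\infty$ with $\operatorname{Var}Z_\infty\ge1/K$ and $\operatorname{Var}\varphi(Z_\infty)=0$.

For smooth bounded $\psi$ with bounded derivative, the inequality $\operatorname{Var}\psi(Z_k)\le K^2\,\mathbb E\psi'(Z_k)^2$ passes to the limit. If the support of $Z_\infty$ had a gap, a smooth step inside the gap would violate it. So the support is a nondegenerate interval on which $\varphi$ is constant, a contradiction. ∎

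Write $d=d_\ell$ and $m=d_{\ell+1}$. For weights $\boldsymbol\theta$ and input $x$, let $h\in\mathbb R^d$ be the state entering layer $\ell$, and put
$$z=\theta_\ell h/\sqrt d,\qquad a=\theta_{T-1}^\top,\qquad g_i=a_i\sigma'(z_i).$$
Then $F_{\boldsymbol\theta}(x)=a\cdot\sigma(z)/\sqrt m$. A superscript $0$ refers to $\boldsymbol\theta^0$.

**Lemma A.2.** *Let $\delta$ be small enough. Then $|\mathcal B|\le e^{C\delta n^2}$, and with high probability over $\boldsymbol\theta^0$ the following hold for every $\boldsymbol\theta\in\mathcal B$.*

1. *$\|\theta_t\|_2\le C\sqrt n$ for all $t$. The maps $F_{\boldsymbol\theta},h,z,g$ are $C$-Lipschitz in $x$, and $\|h\|+\|g\|\le C\sqrt n$.*
2. *$\|h-h^0\|+\|z-z^0\|+\|g-g^0\|+\|a-a^0\|\le C\delta\sqrt n$ for all $x$. The vector $a-a^0$ and each column of $\theta_\ell-\theta_\ell^0$ have at most $C\delta^2n$ nonzero entries.*
3. *$\operatorname{Var}h\ge cn$ and $\operatorname{Var}g\ge cn$, the variances being over $x$.*

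*Proof.* The number of entries of layer $t$ that differ from their initial values is at most $\|\theta_t-\theta_t^0\|_F^2\le25\delta^2d_td_{t+1}$. Hence
$$|\mathcal B|\le\big(2e/(25\delta^2)\big)^{25\delta^2P}\le e^{C\delta n^2}.$$

Hoeffding's inequality and nets give $\|\theta_t^0\|_2\le C\sqrt n$ with high probability. Part 1 follows by induction over the layers, and the same induction shows that all states have norm at most $C\sqrt n$.

If the states under $\boldsymbol\theta$ and $\boldsymbol\theta^0$ are at distance $r$ in one layer, then the next pre-activations and states are at distance at most $Cr+C\delta\sqrt n$. Also, $a-a^0$ and each column of $\theta_\ell-\theta_\ell^0$ are integer vectors of norm at most $C\delta\sqrt n$. These facts give part 2.

Since $\sqrt{\operatorname{Var}}$ is a seminorm, part 2 reduces part 3 to the case $\boldsymbol\theta=\boldsymbol\theta^0$. We use induction on $t\le\ell$. Condition on the layers before $t$, and suppose that the state entering layer $t$ has variance at least $cn$. This state is a $C$-Lipschitz function of $\xi$, so its covariance $\Sigma$ satisfies $\|\Sigma\|_2\le C$ and $\operatorname{tr}\Sigma\ge cn$.

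Let $Z_i$ be the pre-activations of layer $t$. Each is a $C$-Lipschitz function of $\xi$. As functions of the rows of $\theta_t^0$, the numbers $\operatorname{Var}Z_i$ are independent, lie in $[0,C]$, and have mean at least $\frac23\operatorname{tr}\Sigma/d_t\ge c$. By Hoeffding's inequality, with high probability at least $cn$ of them exceed $c$.

Since $\sum_i\mathbb EZ_i^2\le Cn$, at least half of these indices also satisfy $\mathbb EZ_i^2\le C$. For those, Lemma A.1 gives $\operatorname{Var}\sigma(Z_i)\ge c$ and $\operatorname{Var}\sigma'(Z_i)\ge c$. The first bound continues the induction. At $t=\ell$, with high probability at least half of those indices have $a_i^0\ne0$, so the second bound gives $\operatorname{Var}g^0\ge cn$. ∎

From now on $\boldsymbol\theta^0$ is fixed as in Lemma A.2. Probabilities and expectations refer to the inputs.

## B. Existence of a Good Relaxed Control

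For $e\in\{-1,+1\}$, let $\Delta^e_{ij}(x)$ be the change in $F_{\boldsymbol\theta}(x)$ when entry $(i,j)$ of $\theta_\ell$ is set to $e$. The set of relaxed controls is
$$\mathcal K=\big\{U\in[-1,1]^{m\times d}:\ \|U\|_2\le C_0\sqrt n\big\},$$
where $C_0$ is fixed in Lemma B.1. For $U\in\mathcal K$, define
$$v^e_{ij}=\frac{1+eU_{ij}}2,\qquad Y_{\boldsymbol\theta,U}(x)=\sum_{i,j,e}v^e_{ij}\Delta^e_{ij}(x),\qquad\Gamma_{\boldsymbol\theta}(x)_{ij}=\frac{\Delta_{ij}^{+1}(x)-\Delta_{ij}^{-1}(x)}2.$$
Then
$$Y_{\boldsymbol\theta,U}=Y_{\boldsymbol\theta,0}+\langle U,\Gamma_{\boldsymbol\theta}\rangle.\tag{6}$$
This appendix proves the following.

**Proposition B.** *Let $\delta$ and $\alpha$ be small enough. With high probability, for every $\boldsymbol\theta\in\mathcal B$ and every $q\in\mathbb R^S$ with $\sum_sq_s=0$, there is $U\in\mathcal K$ such that*
$$\sum_sq_sY_{\boldsymbol\theta,U}(x_s)\ge c\|q\|_\star.$$

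We write $\|M\|_{\mathcal K}=\max_{U\in\mathcal K}\langle U,M\rangle$. Since $S\le n^2$, definition (5) gives $\|q\|_1\le\|q\|_\star\le n\|q\|$.

### B.1 A Random Relaxed Control

Fix $\boldsymbol\theta\in\mathcal B$, and let $x_s'=\chi(\xi_s')$ be independent copies of the inputs. Put $\bar g=g-\mathbb Eg$, $\bar h=h-\mathbb Eh$ and $W(x)=\bar g(x)\bar h(x)^\top$. For $w\in\mathbb R^S$ with $\|w\|\le1$ and $\|w\|_\infty\le n^{-1/2}$, define
$$V=\sum_sw_s\big(W(x_s)-W(x_s')\big).$$

**Lemma B.1.** *There is a constant $C_0$ such that, for each $\tau\in(0,1]$, the entrywise sine $U=\sin(\tau V)$ lies in $\mathcal K$ with probability at least $1-e^{-n}$.*

*Proof.* Let $\Omega$ be the event that the four matrices with columns
$$w_s\bar g(x_s),\qquad w_s\bar h(x_s),\qquad w_s\bar g(x'_s),\qquad w_s\bar h(x'_s)\qquad(s\le S)$$
all have spectral norm at most a large constant $C$. For $\|\mathsf u\|\le1$, the quantity $\big(\sum_sw_s^2(\mathsf u\cdot\bar g(x_s))^2\big)^{1/2}$ has mean $O(1)$ and is $O(n^{-1/2})$-Lipschitz in $(\xi_s)_s$. The same holds for the other three matrices. Concentration and nets give $\mathbb P(\Omega^c)\le\frac12e^{-n}$.

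Take two points of $\Omega$, and mark quantities at the second with $\circ$. We have
$$\sum_sw_s\big(\bar g_s\bar h_s^\top-\bar g_s^\circ\bar h_s^{\circ\top}\big)=\sum_s(\bar g_s-\bar g_s^\circ)(w_s\bar h_s)^\top+\sum_s(w_s\bar g_s^\circ)(\bar h_s-\bar h_s^\circ)^\top,$$
and likewise for the copies. Using $\|MM'\|_F\le\|M\|_F\|M'\|_2$, we see that on $\Omega$ the matrix $V$ is a $C$-Lipschitz function of $(\xi_s,\xi_s')_s$ in the Frobenius norm. Hence, for unit vectors $\mathsf u,\mathsf v$, the function $\varphi=\mathsf u^\top U\mathsf v$ is $C$-Lipschitz on $\Omega$.

Let $\iota$ exchange every $\xi_s$ with $\xi'_s$. It preserves $\Omega$ and the Gaussian measure, and $\varphi\circ\iota=-\varphi$. Extend $\varphi|_\Omega$ to a $C$-Lipschitz function $\tilde\varphi$ on the whole space. Then $(\tilde\varphi-\tilde\varphi\circ\iota)/2$ is another such extension, and it has mean zero. Therefore
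$$\mathbb P\big(\Omega\cap\{\varphi>r\}\big)\le e^{-cr^2}.$$
Take $r=C_0\sqrt n/2$ with $C_0$ large, and apply a union bound over $9^{m+d}$ pairs $(\mathsf u,\mathsf v)$. ∎

### B.2 Estimates for a Single Input

**Lemma B.2.** *For $\boldsymbol\theta\in\mathcal B$ and $U\in\mathcal K$, the function $Y_{\boldsymbol\theta,U}$ is $C$-Lipschitz, and*
$$|Y_{\boldsymbol\theta,U}(x)|\le C\sqrt n,\qquad|Y_{\boldsymbol\theta,U}(x)-Y_{\boldsymbol\theta^0,U}(x)|\le C\delta\sqrt n.$$
*By (6), the same three bounds hold for $\langle U,\Gamma_{\boldsymbol\theta}\rangle$.*

*Proof.* With $\eta=(e-\theta_{\ell,ij})h_j/\sqrt d$, we have
$$\sqrt{md}\,\Delta_{ij}^e=(e-\theta_{\ell,ij})g_ih_j+\rho^e_{ij},\qquad\rho^e_{ij}=a_i\sqrt d\,\big[\sigma(z_i+\eta)-\sigma(z_i)-\eta\sigma'(z_i)\big].\tag{7}$$
Regard $z$ and $h$ as independent variables, with $\|h\|\le C\sqrt n$. By (A1),
$$|\rho^e_{ij}|+|\partial_{z_i}\rho^e_{ij}|\le Ch_j^2/\sqrt n,\qquad|\partial_{h_j}\rho^e_{ij}|\le C|h_j|/\sqrt n.\tag{8}$$
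Summing (7) gives
$$\sqrt{md}\,Y_{\boldsymbol\theta,U}=g^\top(U-\theta_\ell)h+\sum_{i,j,e}v^e_{ij}\rho^e_{ij}.\tag{9}$$
By (8) and $\|U-\theta_\ell\|_2\le C\sqrt n$, both terms on the right are $O(n^{3/2})$, and their gradients in $(z,h)$ have norm $O(n)$. Together with Lemma A.2(1), this proves the first two claims.

For the third, first replace $(z,h)$ by $(z^0,h^0)$ in (9). By the gradient bound and Lemma A.2(2), this costs $C\delta n^{3/2}$. Next replace $(a,\theta_\ell)$ by $(a^0,\theta_\ell^0)$, keeping $(z,h)$ fixed. The first term changes by at most $C\delta n^{3/2}$. In the second term, for each $j$ at most $C\delta^2n$ indices $i$ are affected, so by (8) it changes by at most $C\delta^2n^{3/2}$. ∎

### B.3 A Lower Bound in Expectation

**Lemma B.3.** *There is $c_1>0$ such that, for all $\boldsymbol\theta\in\mathcal B$, $q\in\mathbb R^S$ and deterministic $M\in\mathbb R^{m\times d}$,*
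$$\mathbb E\Big\|M+\sum_sq_s\Gamma_{\boldsymbol\theta}(x_s)\Big\|_{\mathcal K}\ge c_1\|q\|_\star.$$

*Proof.* Put $\hat\Gamma=\sqrt{md}\,\Gamma_{\boldsymbol\theta}$ and $Z=\sum_sq_s\big(\hat\Gamma(x_s)-\hat\Gamma(x'_s)\big)$. By the triangle inequality it suffices to show that $\mathbb E\|Z\|_{\mathcal K}\ge cn\|q\|_\star$.

Choose $w$ so that $nw$ attains the maximum in (5). Then $q_sw_s\ge0$ for all $s$, and $n\,q\cdot w=\|q\|_\star$. We test $Z$ against the matrix $U=\sin(\tau V)$ of Lemma B.1, with a small constant $\tau$.

By (7) and (8),
$$\hat\Gamma_{ij}=g_ih_j+O(h_j^2/\sqrt n),\qquad|\hat\Gamma_{ij}|\le C|h_j|.\tag{10}$$
Let $\nu_j=1+|\mathbb Eh_j|$, so that $\sum_j\nu_j^2\le Cn$. The variables $\bar g_i$ are bounded. By concentration, each fixed moment of $\bar h_j$ is bounded as well.

Fix $(i,j)$. Let $\mu_s$ and $\beta_s$ be the $(i,j)$ entries of $\hat\Gamma(x_s)-\hat\Gamma(x_s')$ and $W(x_s)-W(x_s')$. The pairs $(\mu_s,\beta_s)$ are i.i.d., and each $\beta_s$ is symmetric. By the addition formula for the sine,
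$$\mathbb E[\mu_sU_{ij}]=\mathbb E\big[\mu_s\sin(\tau w_s\beta_s)\big]\cdot\mathbb E\cos\Big(\tau\sum_{r\ne s}w_r\beta_r\Big).$$
The second factor is $1+O(\tau^2)$, because $\|w\|\le1$. Using $|\sin r-r|\le|r|^3$ in the first factor, we get
$$\mathbb E[\mu_sU_{ij}]=\tau w_s\big(\mathbb E[\mu_1\beta_1]+O(\tau^2\nu_j)\big).$$
Multiply by $q_s$ and sum over $s,i,j$. Since $q_sw_s\ge0$,
$$\mathbb E\langle U,Z\rangle\ge\tau\,(q\cdot w)\,(I-C\tau^2n^2),\qquad I=\mathbb E\big\langle\hat\Gamma(x)-\hat\Gamma(x'),\,W(x)-W(x')\big\rangle.\tag{11}$$

By (10), replacing $\hat\Gamma$ with $gh^\top$ changes $I$ by at most $C\sum_{i,j}\nu_j^2/\sqrt n\le Cn^{3/2}$. Hence
$$I=2\,\mathbb E\big[(g\cdot\bar g)(h\cdot\bar h)\big]-2\,\mathbb E\big[(g(x')\cdot\bar g(x))\,(h(x')\cdot\bar h(x))\big]+O(n^{3/2}).$$
The functions $g\cdot\bar g$ and $h\cdot\bar h$ are $C\sqrt n$-Lipschitz, with means $\operatorname{Var}g$ and $\operatorname{Var}h$. So the first expectation equals $\operatorname{Var}g\operatorname{Var}h+O(n)$. Given $x'$, both factors in the second expectation are centred and have variance $O(n)$, so that expectation is $O(n)$.

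Lemma A.2(3) now gives $I\ge cn^2$. For a small enough constant $\tau$, (11) yields $\mathbb E\langle U,Z\rangle\ge cn\|q\|_\star$. Finally, (10) shows that $|\langle U,Z\rangle|\le Cn^2\|q\|_1\le Cn^2\|q\|_\star$ always. Therefore
$$\mathbb E\|Z\|_{\mathcal K}\ge\mathbb E\big[\langle U,Z\rangle\mathbf 1_{U\in\mathcal K}\big]\ge(cn-Cn^2e^{-n})\|q\|_\star.\qquad∎$$

### B.4 Uniform Bounds

Define the random seminorm
$$\mathcal N_{\boldsymbol\theta}(q)=\Big\|\sum_sq_s\big(\Gamma_{\boldsymbol\theta}(x_s)-\mathbb E\Gamma_{\boldsymbol\theta}\big)\Big\|_{\mathcal K}.$$

**Lemma B.4.** *With high probability, for all $\boldsymbol\theta\in\mathcal B$ and $q\in\mathbb R^S$,*
$$\mathcal N_{\boldsymbol\theta}(q)\le C\|q\|_\star,\qquad\Big|\sum_sq_s\big(Y_{\boldsymbol\theta,0}(x_s)-\mathbb EY_{\boldsymbol\theta,0}\big)\Big|\le C\sqrt{\alpha+\delta}\,\|q\|_\star.$$

*Proof.* For a fixed $C$-Lipschitz function $\varphi$, let $\vec\varphi=(\varphi(x_s)-\mathbb E\varphi)_s$. Its Euclidean norm is $C$-Lipschitz in $(\xi_s)_s$ and has mean at most $C\sqrt S$. Thus
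$$\mathbb P\big(\|\vec\varphi\|>C\sqrt S+r\big)\le e^{-cr^2}.\tag{12}$$

First take $\varphi=\langle U,\Gamma_{\boldsymbol\theta}\rangle$. The set $\mathcal K$ is the unit ball of a norm on $\mathbb R^{m\times d}$, and $\|\vec\varphi\|$ is a seminorm in $U$. Apply (12) with $r=Cn$ to all $\boldsymbol\theta\in\mathcal B$ and all $U$ in a $\frac12$-net of $\mathcal K$. With high probability, $\|\vec\varphi\|\le Cn$ for all $\boldsymbol\theta\in\mathcal B$ and $U\in\mathcal K$. Lemma B.2 gives $\|\vec\varphi\|_\infty\le C\sqrt n$. The first claim follows from (5).

Next take $\varphi=Y_{\boldsymbol\theta,0}$. There are only $e^{C\delta n^2}$ such functions, so we may use $r=C\sqrt\delta\,n$. This gives $\|\vec\varphi\|\le C\sqrt{\alpha+\delta}\,n$ for all of them. At $\boldsymbol\theta^0$, we have $\|\vec\varphi\|_\infty\le\delta\sqrt n$ except with probability $2Se^{-c\delta^2n}$. By Lemma B.2, it follows that $\|\vec\varphi\|_\infty\le C\delta\sqrt n$ throughout $\mathcal B$. The second claim follows from (5). ∎

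**Lemma B.5.** *There is $c_2>0$ such that, if $\delta$ and $\alpha$ are small enough, then with high probability $\mathcal N_{\boldsymbol\theta}(q)\ge c_2\|q\|_\star$ for all $\boldsymbol\theta\in\mathcal B$ and $q\in\mathbb R^S$.*

*Proof.* **Step 1: three scales.** Let $\|q\|_\star=1$, and order the coordinates by decreasing magnitude. Write $q=q^1+q^2+q^3$, where $q^1$ keeps the first $\lceil\sqrt n\rceil$ coordinates, $q^2$ keeps the rest of the first $n$, and $q^3$ keeps all others. Let $Q^r=q^1+\dots+q^r$ and $Q^0=0$. We claim that
$$\|Q^2\|_1\le n^{-1/2},\qquad\|q^r\|^2\le n^{-(r+1)/2}\quad(r=1,2,3).\tag{13}$$

The first bound follows by taking $w=\sqrt n\operatorname{sign}(Q^2)$ in (5), and it implies the case $r=1$. It also gives $\|q^2\|_\infty\le n^{-1}$, which implies the case $r=2$, and $\|q^3\|_\infty\le n^{-3/2}$. If $\|q^3\|>1/n$, then $w=nq^3/\|q^3\|$ would be feasible in (5) and would give $\|q\|_\star>1$. This proves (13).

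**Step 2: rounding.** Let $\varepsilon\in(0,1)$ be a constant, chosen in Step 4. Round each coordinate towards zero to a multiple of $\varepsilon/(n\sqrt S)$, and mark rounded vectors with a hat. Rounding preserves (13), and it moves each $q^r$ and $Q^r$ by at most $\varepsilon$ in $\|\cdot\|_\star$.

As $q$ varies, the logarithm of the number of possible pairs $(\hat Q^{r-1},\hat q^r)$ is at most
$$\begin{cases}C\sqrt n\log(n/\varepsilon),&r=1,\\ Cn\log(n/\varepsilon),&r=2,\\ Cn\log(n/\varepsilon)+S\log(C/\varepsilon),&r=3.\end{cases}\tag{14}$$
For $\hat q^1$ and $\hat q^2$ we have counted the positions and values of the nonzero entries. For $\hat q^3$ we have counted, by volume, the integer points in a ball of radius $\sqrt S/\varepsilon$ in $\mathbb R^S$.

**Step 3: concentration at each scale.** Fix $\boldsymbol\theta$, $r$ and one such pair. Condition on the inputs indexed by the support of $\hat Q^{r-1}$. By Lemma B.3, the conditional mean of $\mathcal N_{\boldsymbol\theta}(\hat Q^r)$ is at least $c_1\|\hat q^r\|_\star$. By Lemma B.2, $\mathcal N_{\boldsymbol\theta}(\hat Q^r)$ is a $C\|\hat q^r\|$-Lipschitz function of the remaining Gaussian vectors. Hence, by (13),
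$$\mathbb P\Big(\mathcal N_{\boldsymbol\theta}(\hat Q^r)<c_1\|\hat q^r\|_\star-\varepsilon\Big)\le\exp\big(-c\varepsilon^2n^{(r+1)/2}\big).$$

For $r=3$, take a union bound over the pairs in (14) and over all $\boldsymbol\theta\in\mathcal B$. This succeeds once $\delta$ and $\alpha$ are small in terms of $\varepsilon$.

For $r=1,2$, take a union bound over the pairs at $\boldsymbol\theta^0$ only. The resulting bound transfers to all of $\mathcal B$, because Lemma B.2 and (13) give
$$\big|\mathcal N_{\boldsymbol\theta}(\hat Q^r)-\mathcal N_{\boldsymbol\theta^0}(\hat Q^r)\big|\le C\delta\sqrt n\,\|\hat Q^r\|_1\le C\delta.$$

We undo the rounding with Lemma B.4. With high probability, for all $\boldsymbol\theta\in\mathcal B$, all $q$ with $\|q\|_\star=1$ and $r=1,2,3$,
$$\mathcal N_{\boldsymbol\theta}(Q^r)\ge c_1\|q^r\|_\star-C(\varepsilon+\delta).$$

**Step 4: combining the scales.** Lemma B.4 also gives
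$$\mathcal N_{\boldsymbol\theta}(Q^r)\le\mathcal N_{\boldsymbol\theta}(q)+C\sum_{r'>r}\|q^{r'}\|_\star.$$
Applying the last two displays for $r=3,2,1$ in turn, we obtain
$$1\le\sum_r\|q^r\|_\star\le C_1\big(\mathcal N_{\boldsymbol\theta}(q)+\varepsilon+\delta\big),$$
where $C_1\ge1$ does not depend on $\varepsilon,\delta,\alpha$. Choose $\varepsilon=1/(4C_1)$ and require $\delta\le\varepsilon$. The lemma follows with $c_2=1/(2C_1)$. ∎

*Proof of Proposition B.* Since $\sum_sq_s=0$, the expectations subtracted in Lemmas B.4 and B.5 cancel. Let $U\in\mathcal K$ attain the maximum in $\mathcal N_{\boldsymbol\theta}(q)$. By (6),
$$\sum_sq_sY_{\boldsymbol\theta,U}(x_s)\ge\big(c_2-C\sqrt{\alpha+\delta}\big)\|q\|_\star\ge\tfrac12c_2\|q\|_\star$$
for small $\delta$ and $\alpha$. ∎

## C. Proof of Theorem 2

Let $\phi^e_{ij}$ be the needle that sets entry $(i,j)$ of $\theta_\ell$ to $e$. We first bound the cost of a relaxed control in the regularizer.

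**Lemma C.1.** *For $\boldsymbol\theta\in\mathcal B$ and $U\in\mathcal K$,*
$$\sum_{i,j,e}v_{ij}^e\big[L_\ell(\phi_{ij}^e)-L_\ell(\theta_\ell)\big]\le C\delta^{-3}.$$

*Proof.* Let $D=\operatorname{dil}(\theta_\ell-\theta_\ell^0)/(\delta\sqrt d)$ and $N=m+d$. Let $u$ be the minimizer in $\Psi(D)$, and put $R=(uI-D)^{-1}$. Stationarity gives $\operatorname{tr}R^4=N$. Hence $\|R\|_2\le N^{1/4}$, and $\operatorname{tr}R^k\le N$ for $1\le k\le4$.

Write $j'=m+j$. The needle $\phi^e_{ij}$ adds to $D$ a symmetric matrix $X$ whose only possible nonzero entries are
$$X_{ij'}=X_{j'i}=\eta=\frac{e-\theta_{\ell,ij}}{\delta\sqrt d}.$$
We have $|\eta|\le2/(\delta\sqrt n)$, so $|\eta|N^{1/4}\le\frac12$ for large $n$. The same $u$ is therefore admissible for $D+X$, and
$$L_\ell(\phi^e_{ij})-L_\ell(\theta_\ell)\le\frac1{3N}\Big[\operatorname{tr}\Big(\sum_{k\ge0}R(XR)^k\Big)^3-\operatorname{tr}R^3\Big].$$
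For $k\ge1$, the bracket contains $\binom{k+2}2$ terms of degree $k$ in $X$. Each has the form $\operatorname{tr}(R^{b_1}X\cdots R^{b_k}X)$, with $1\le b_l\le4$ and $\sum_lb_l=k+3$. We sum these terms against $v^e_{ij}/(3N)$.

*Degree one.* The total is
$$\frac{\operatorname{tr}\big(R^4\operatorname{dil}(U-\theta_\ell)\big)}{N\delta\sqrt d}\le\frac{\|U-\theta_\ell\|_2}{\delta\sqrt d}\le\frac C\delta.$$

*Degree two.* The powers of $R$ are positive definite, so
$$\big|\operatorname{tr}(R^{b_1}XR^{b_2}X)\big|\le2\eta^2\big[(R^{b_1})_{ii}(R^{b_2})_{j'j'}+(R^{b_1})_{j'j'}(R^{b_2})_{ii}\big].$$
The sum of the bracket over $i,j$ is at most $2N^2$. The total is therefore at most $C/\delta^2$.

*Higher degrees.* Let $\zeta_{ij}=(R^4)_{ii}+(R^4)_{j'j'}\le N$. For $b\le4$, Jensen's inequality shows that the principal submatrix of $R^b$ on $\{i,j'\}$ has norm at most $\zeta_{ij}^{b/4}$. A term of degree $k$ is thus at most $2|\eta|^k\zeta_{ij}^{(k+3)/4}$ in absolute value. Since $|\eta|\zeta_{ij}^{1/4}\le\frac12$, the terms with $k\ge3$ sum to at most $C|\eta|^3\zeta_{ij}^{3/2}$. Finally,
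$$\sum_{i,j}\zeta_{ij}^{3/2}\le\sqrt N\sum_{i,j}\zeta_{ij}\le N^{5/2},$$
so the total is at most $C/\delta^3$. ∎

*Proof of Theorem 2.* Fix $\delta$ small enough for Lemma A.2 and Proposition B. The function $F_{\boldsymbol\theta^0}$ is $C$-Lipschitz. By concentration and (12), with high probability
$$\max_s|F_{\boldsymbol\theta^0}(x_s)-\bar F|\le\gamma\sqrt n,\qquad\big\|(F_{\boldsymbol\theta^0}(x_s)-\bar F)_s\big\|\le C\sqrt S.\tag{15}$$
Let $\mathcal E$ be the event that no input was altered by the projection in Appendix A, and that (15) and the conclusions of Lemma A.2 and Proposition B hold. This event does not involve the labels.

Fix any labelling and any $\boldsymbol\theta\in\mathcal B$, and set $q_s=p_{s,T}$. We need two lower bounds on $\|q\|_\star$.

First, (4) gives $\max_sA_s\le S^{1/4}\le\sqrt n$ and $\|(A_s)_s\|\le\sqrt S\le n$. Taking $w_s=y_sA_s$ in (5), we get
$$\|q\|_\star\ge\sum_s|q_s|A_s.\tag{16}$$
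Second, suppose that $\alpha$ is small in terms of $\gamma$. Then (15) and $n\le S\le\alpha n^2$ give $\max_s\kappa_s\le2\gamma\sqrt n$ and $\|(\kappa_s)_s\|\le2\gamma n$. Taking $w_s=y_s\kappa_s/(2\gamma)$ and using (4), we get
$$\|q\|_\star\ge\frac1{2\gamma}.\tag{17}$$

We next bound the penalty. A needle changes the output by $|\Delta^e_{ij}(x)|\le C|h_j|/n\le C/\sqrt n$. The argument of $\omega$ for sample $s$ is $A_sy_s\Delta_{ij}^e(x_s)/\kappa_s$, which is at most $C/\kappa$ in absolute value. Since $\kappa\ge\gamma/\sqrt\alpha$, this is at most $\frac12$ for small $\alpha$. The penalty of $\phi^e_{ij}$ is then
$$8\sum_s\frac{A_s^5}{S\kappa_s^2}\,\Delta^e_{ij}(x_s)^2\le\frac8\kappa\sum_s|q_s|A_s\,\Delta^e_{ij}(x_s)^2.$$
For any relaxed control, $\sum_{i,j,e}v^e_{ij}\Delta^e_{ij}(x)^2\le Cm\|h\|^2/n^2\le C$. By (16), the penalties summed against $v^e_{ij}$ are at most $C\|q\|_\star/\kappa$.

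By (4) we have $\sum_sq_s=0$, so we may take the relaxed control $U$ given by Proposition B. Recall that $E_{s,\ell}(\phi^e_{ij})=q_s\Delta_{ij}^e(x_s)$. Together with Lemma C.1, we obtain
$$\sum_{i,j,e}v^e_{ij}\,G_\ell(\phi_{ij}^e)\ge\Big(c-\frac C\kappa\Big)\|q\|_\star-\frac C{\delta^3}.$$

With the constants of this display, choose $\gamma$ so that $c/(4\gamma)\ge1+C/\delta^3$. Then choose $\alpha$ small enough that all earlier requirements hold and $\gamma/\sqrt\alpha\ge\max(1,2C/c)$. By (17), the right side is at least $1$. The coefficients $v^e_{ij}$ are nonnegative and sum to $md\le P$. Hence some needle has gain at least $1/P$. ∎

## References

Abbe, E., Li, S., and Sly, A. Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster. *STOC*, 2022.

Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

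Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Bansal, N., Laddha, A., and Vempala, S. A unified approach to discrepancy minimization. *APPROX/RANDOM*, 2022.

Bartan, B. and Pilanci, M. Training quantized neural networks to global optimality via semidefinite programming. arXiv:2105.01420, 2021.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Baum, E. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.

Bombari, S., Amani, M. H., and Mondelli, M. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

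Courbariaux, M., Bengio, Y., and David, J.-P. BinaryConnect: training deep neural networks with binary weights during propagations. *NeurIPS*, 2015.

Daliri, M., Song, Z., and Yang, C. Unlocking the theory behind scaling 1-bit neural networks. arXiv:2411.01663, 2024.

Halkin, H. A maximum principle of the Pontryagin type for systems described by nonlinear difference equations. *SIAM J. Control*, 1966.

Helwegen, K., Widdicombe, J., Geiger, L., Liu, Z., Cheng, K.-T., and Nusselder, R. Latent weights do not exist: rethinking binarized neural network optimization. *NeurIPS*, 2019.

Huang, B., Sellke, M., and Sun, N. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

Jeong, H., Xin, J., and Yin, P. Beyond discreteness: sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113, 2025.

Kim, J. H. and Roche, J. R. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.

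Krylov, I. A. and Chernousko, F. L. On a method of successive approximations for the solution of problems of optimal control. *Zh. Vychisl. Mat. Mat. Fiz.*, 1962.

Li, H., De, S., Xu, Z., Studer, C., Samet, H., and Goldstein, T. Training quantized nets: a deeper understanding. *NeurIPS*, 2017.

Li, Q., Chen, L., Tai, C., and E, W. Maximum principle based algorithms for deep learning. *JMLR*, 2018.

Li, Q. and Hao, S. An optimal control approach to deep learning and applications to discrete-weight neural networks. *ICML*, 2018.

Li, S., Schramm, T., and Zhou, K. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796, 2024.

Litvak, A., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

Montanari, A. and Zhong, Y. The interpolation phase transition in neural networks: memorization and generalization under lazy training. *Ann. Statist.*, 2022.

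Pesenti, L. and Vladu, A. Discrepancy minimization via regularization. *SODA*, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Warga, J. Relaxed variational problems. *J. Math. Anal. Appl.*, 1962.
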